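# Estimation of the conditional mode under informative censorship in presence of a functional covariate and autocorrelated errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimators of the conditional mode from censored data assume that the response and the censoring time are independent, at least given the covariate. We show that this assumption can be dropped when the response contains an additive ARMA error with infinite memory. The covariates are i.i.d. in a semi-metric space. The censoring time may depend on the current response and covariate in any way, provided that it has no memory of its own and leaves a positive probability of observation, bounded below on the region of interest. The orders, coefficients and innovation law of the causal invertible ARMA process are unknown. Under smoothness, curvature and moment conditions, we estimate the mode almost completely at the usual rate for complete independent data, up to a logarithm. If the conditional density is positive, it is identified as a whole. For regression with Gaussian AR(1) errors, informative censoring does not change the minimax rate when the small ball probabilities are exponential, nor its exponent when they are polynomial.

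**Key words:** conditional mode; informative censoring; identifiability; linear process; functional random variable; small ball probabilities.

**AMS 2020 Mathematics Subject Classification:** 62G05; 62N01; 62M10; 62R10.

**Résumé.** Nous estimons le mode conditionnel sous une censure informative inconnue, sans mémoire et laissant une probabilité d'observation positive, lorsque les covariables fonctionnelles sont i.i.d. et que la réponse contient une erreur ARMA inversible de mémoire infinie. Sous des conditions de régularité, la vitesse obtenue est, à un logarithme près, la vitesse usuelle pour des données complètes et indépendantes.

## Introduction

The conditional mode is a standard predictor in nonparametric functional statistics (Ferraty and Vieu (2006)). Under right censorship, it was studied by Khardani et al. (2010) for a real covariate and by Benkhaled et al. (2020) for a functional one. Dabana et al. (2024) considered a kernel estimator for algebraically α-mixing data. They illustrated it on a regression model with functional covariates and Gaussian AR(1) errors.

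In these works, serial dependence is a difficulty to be controlled, and the target is identified by assuming that the censoring is noninformative. Tsiatis (1975) showed that independent data cannot test this assumption. Without it, such data do not identify the law of the response.

Several substitutes have been proposed. Zheng and Klein (1995) suppose that the copula of the response and the censoring time is known. Czado and Van Keilegom (2023) use a parametric copula with parametric margins. Ying (2022) uses proxy variables, and Shih et al. (2026) identify ratios of covariate effects under an exclusion restriction.

The closest earlier work concerns missing data. Tang et al. (2003) used the fact that conditioning on the response removes a selection that acts through the response. D'Haultfœuille (2010) obtained nonparametric identification from an auxiliary variable, now called a shadow variable, under a completeness condition. Estimation then goes through an ill-posed integral equation. Li et al. (2023) characterized the mean functionals that remain identified without completeness. Dynamic structure has been used against selection by Sasaki (2015) for panels, and by Wu et al. (2026) in a parametric state space model.

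Here we use the remote past of the series as the auxiliary variable, and we solve no integral equation. When the errors form a linear process, the remote past moves the present response by a small translation. If $O_i$ is the $i$-th observation and $\psi$ is bounded, this gives, for large $k$,
$$E[\psi(O_{i-k})\mid X_i=x,\ T_i=y,\ \delta_i=1]-E\psi(O_i)\ \approx\ -\gamma_k\,\partial_y\log f(y|x).$$
The censoring enters the right side only through the number $\gamma_k$, whose size does not matter for locating the mode. The appearance of the score under a small perturbation is classical: see Chesher (1991), Tweedie's formula in Efron (2011), and denoising score matching in Vincent (2011). Our contribution is to obtain the perturbation from the past of a censored series, and to show that the lag can serve as a bandwidth with no loss in rate.

Section 1 defines the model and the estimators, and Section 2 lists the assumptions. Section 3 gives the rates and the identification theorem. Section 4 proves optimality in the regression model with Gaussian AR(1) errors. The auxiliary results are proved in Section 5.

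## 1. Construction of estimators

Let $(\mathcal F,d)$ be a separable semi-metric space. Let $(X_i,\zeta_i)$, $\eta_i$ and $V_i$, $i\in\mathbb Z$, be three mutually independent i.i.d. sequences, with $X_i\in\mathcal F$ and the other variables real. The model is
$$Y_i=\zeta_i+\varepsilon_i,\qquad \varepsilon_i=\sum_{j\ge0}c_j\eta_{i-j},\qquad C_i=\mathcal C(X_i,Y_i,V_i).\tag{1}$$
The law of $(X,\zeta)$, the law of $\eta$, the coefficients $c_j$ and the measurable function $\mathcal C$ are all unknown. Ordinary regression corresponds to $\zeta_i=r(X_i)$. In general, the law of $\zeta$ given $X=x$ may be skewed or multimodal, and its shape may change with $x$.

We observe $O_i=(X_i,T_i,\delta_i)$ for $1\le i\le n$, where $T_i=\min(Y_i,C_i)$ and $\delta_i=\mathbb I_{\{Y_i\le C_i\}}$. Let $f(y|x)$ be the conditional density of $Y$, and put
$$\pi(x,y)=P(\mathcal C(x,y,V_0)\ge y),\qquad s(y|x)=\partial_y\log f(y|x),\qquad \phi_x(h)=P(d(x,X_0)\le h).$$
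Fix $x\in\mathcal F$ and $\mathcal S=[y_0,y_1]$. The mode is $\theta(x)=\arg\max_{y\in\mathcal S}f(y|x)$.

Let $\beta>1$ be the smoothness index and $J$ the largest integer strictly smaller than $\beta$. Choose bandwidths $h=h_n$ and $\ell=\ell_n$, with $(y_1-y_0)/\ell$ an integer, and divide $\mathcal S$ into cells of length $\ell$. Choose also a dictionary $\Psi_n$ of at most $n$ measurable functions of one observation, with values in $[0,1]$. Suitable dictionaries are given in Proposition 1.

**Step 1: regression of the past on the present.** Let $1\le k\le n/2$ and $\psi\in\Psi_n$. On each cell $I$, fit by least squares a polynomial in $T_i$ of degree at most $J-1$ to the responses
$$\psi(O_{i-k})-\frac1n\sum_{j=1}^n\psi(O_j),$$
using the indices $n/2<i\le n$ with $\delta_i=1$, $d(x,X_i)\le h$ and $T_i\in I$. Call the resulting function on $\mathcal S$ $\hat m_{k,\psi}$.

**Step 2: choice of the lag.** Let $\hat k$ be the largest $k\le n/4$ such that $\max_\psi|\hat m_{k,\psi}(y_0)|\ge\ell$. Let $\hat\psi$ attain this maximum, and write $\hat m_k=\hat m_{k,\hat\psi}$. If $\beta\le2$, put
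$$\hat U_n(y)=\hat m_{\hat k}(y)/\hat m_{\hat k}(y_0).$$

**Step 3: bias reduction, used only if $\beta>2$.** Let $N=\lfloor\log n\rfloor$. For $q\in\mathbb R^{N+1}$ with $\sum_j|q_j|\le1$, define
$$W_l^q=\sum_{j=0}^Nq_j\,\hat m_{\hat k+l+j}\quad(0\le l\le N),\qquad U^q=\frac{W_0^q}{W_0^q(y_0)},$$
$$\operatorname{crit}(q)=\frac{\ell^\beta+\max_{l\le N}\sup_{\mathcal S}|W_l^q-W_l^q(y_0)U^q|}{|W_0^q(y_0)|}.$$
Set $\operatorname{crit}(q)=\infty$ if $W_0^q(y_0)=0$. Take any measurable $\hat q$ with $\operatorname{crit}(\hat q)\le2\inf\operatorname{crit}$, and put $\hat U_n=U^{\hat q}$. This is a Richardson extrapolation across lags, with weights chosen from the data.

In both cases, the mode estimator is
$$\hat\theta_n(x)\in\arg\max_{y\in\mathcal S}\int_{y_0}^y\hat U_n(u)\,du.\tag{2}$$
If one of the steps is undefined, the estimators are given arbitrary values.

**Definition 1.** The errors are *ARMA with infinite memory* if $\Theta(z)=\sum_jc_jz^j$ is rational, is not a polynomial, has no pole in $|z|\le1$ and has no zero in $|z|<1$.

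This covers every causal invertible ARMA process whose autoregressive order, after cancelling common factors, is at least one.

## 2. Assumptions

Let $N_x$ be a fixed ball around $x$, and let $A\ge1$ and $\kappa,b>0$ be constants. Put
$$t_k=\Big(\sum_{j\ge k}c_j^2\Big)^{1/2},\qquad \Gamma(k)=\operatorname{Cov}(\varepsilon_0,\varepsilon_k),\qquad \gamma_k(\psi)=\operatorname{Cov}(\psi(O_{-k}),\varepsilon_0).$$
Let $\mathcal G$ be the class of densities $g$ on $\mathbb R$ such that
$$\max_{0\le j\le J}\|g^{(j)}\|_\infty\le A,\qquad |g^{(J)}(u)-g^{(J)}(v)|\le A|u-v|^{\beta-J},\qquad \int|g'|\le A.$$

**(H1)** Model (1) holds. The variable $\eta_0$ has mean 0, variance 1 and finite moments of all orders. Moreover $c_0\ne0$, and $|c_j|\le A(1+j)^{-a}$ for some $a>1$.

**(H2)** Either (i) the law of $\zeta_0$ given $X_0=x'$ has a density in $\mathcal G$ for every $x'$, or (ii) $c_0\eta_0$ has a density in $\mathcal G$.

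**(H3)** We have $s(y_0|x)\ge\kappa$, and for all $(x',y)\in N_x\times\mathcal S$,
$$f(y|x')\ge\kappa,\qquad \pi(x',y)\ge\kappa,\qquad |s(y|x')-s(y|x)|\le A\,d(x,x')^b.$$

**(H4)** All $t_k$ are positive, and there are $\nu\in[1,\beta)$ and integers $j_0,k_0$ such that
$$\max_{\psi\in\Psi_n}\ \max_{1\le j\le j_0}|\gamma_{k+j}(\psi)|\ge\kappa\,t_k^\nu\qquad\text{for all }n,k\ge k_0.$$
If $\beta>2$, then $\nu=1$ and the errors are ARMA with infinite memory.

**(H5)** $h\to0$ and $\ell\to0$. For large $n$, $n\phi_x(h)\ell^{2\beta+1}\ge\log n$ and $\ell\phi_x(h)\le n^{-\epsilon}$, for some $\epsilon>0$.

**(H6)** $f(\theta(x)|x)-f(y|x)\ge\kappa(y-\theta(x))^2$ for all $y\in\mathcal S$.

Assumption (H4) says that the memory of the errors is still visible after censoring. The following proposition, proved in Section 5, shows that this is automatic in the main cases.

**Proposition 1.** *Assume (H1) and (H2).*

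*(a) Let $(A_l)$ enumerate a countable algebra generating the Borel sets of $\mathcal F\times\mathbb R$, and let $\Psi_n=\{\delta\,\mathbb I_{\{(X,T)\in A_l\}}:l\le n\}$. Suppose that the errors are ARMA with infinite memory, that $E\zeta_0^2<\infty$ and that $\pi(X_0,Y_0)>0$ a.s. Then (H4) holds with $\nu=1$.*

*(b) Suppose that $\eta_0$ is Gaussian and that (H3) holds. Let $\Psi_n$ contain*
$$\psi_0=\delta\,\mathbb I_{\{d(x,X)\le r_0,\ y_0\le T\le y_0+r_0\}},$$
*where $r_0>0$ is fixed and small enough, and $\phi_x(r_0)>0$. Then (H4) holds with $\nu=1$ if the errors are ARMA with infinite memory. It holds with $\beta=2$ and $\nu=2a/(2a-1)$ if $c_j\asymp(1+j)^{-a}$.*

**Remark 1 (Comments on assumptions).** No independence between $Y_i$ and $C_i$ is required, and $\pi$ need not be continuous. The restrictions that replace independence are in (1): the errors are additive and linear, and $C_i$ depends on the rest of the series only through $(X_i,Y_i)$. The condition $s(y_0|x)\ge\kappa$ says that the density increases at the left end of $\mathcal S$, which lets us tell modes from antimodes. Unimodality is not assumed.

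**Remark 2.** The completeness condition of the shadow variable literature can fail under these assumptions. Suppose that the conditional characteristic function of $\zeta_0$ vanishes at some $\omega$, as it does for an equal mixture of two translates of a normal law. Then $E[\cos(\omega Y_0)\mid X_0,(O_j)_{j\ne0}]=0$. So even all the other observations together are not complete for $Y_0$.

## 3. Main results

Below, $K$ and $c$ are positive constants that may change from line to line, and $\beta'=\min(\beta,2)$. We write
$$R_{i,k}=\sum_{j\ge k}c_j\eta_{i-j}.$$
For $k\ge1$, let $f_k(\cdot|x')$ be the density of $Y_0-R_{0,k}$ given $X_0=x'$. By (H2), both $f_k(\cdot|x')$ and $f(\cdot|x')$ belong to $\mathcal G$.

### 3.1. The almost complete convergence of the score estimator

**Theorem 1.** *Under (H1)–(H5), there are $K$ and $n_0$ such that, for $n\ge n_0$,*
$$P\left(\sup_{y\in\mathcal S}\Big|\hat U_n(y)-\frac{s(y|x)}{s(y_0|x)}\Big|>K\big(h^b+\ell^{\beta/\nu-1}\big)\right)\le n^{-2}.$$
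*They depend only on the constants in the assumptions, on $\mathcal S$ and $N_x$, on $(c_j)$ and the law of $\eta_0$, and on the bandwidth sequences.*

Integrating $\hat U_n$ therefore estimates $\log f(\cdot|x)$ on $\mathcal S$, up to an increasing affine transformation.

**Proof of Theorem 1.** The proof rests on the following four lemmas.

**Lemma 1.** *Assume (H1) and (H2). Let $0\le\psi\le1$, $k\ge1$ and $\xi=\psi(O_{-k})-E\psi(O_0)$. Put $w_k(x',y)=E[\xi f_k(y-R_{0,k}|x')]$. For every bounded measurable $F$,*
$$E[\xi\,\delta_0F(X_0,T_0)]=E\int F(X_0,y)\,\pi(X_0,y)\,w_k(X_0,y)\,dy.$$
*There are numbers $B_j(k)=B_j(k,\psi)$, with $B_1(k)=-\gamma_k(\psi)$ and $|B_j(k)|\le Kt_k^j$, such that*
$$\sup_{x',y}\Big|w_k(x',y)-\sum_{j=1}^JB_j(k)f^{(j)}(y|x')\Big|\le Kt_k^\beta.$$

**Lemma 2.** *Assume also that the errors are ARMA with infinite memory. There is a finite real filter $(\mathsf PB)(k)=\sum_{l=0}^{N_0}q_l^*B(k+l)$, depending only on $(c_j)$ and $J$, such that for large $k$, uniformly in $\psi$,*
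$$\mathsf PB_j(k)=0\quad(2\le j\le J),\qquad \sup_{k'\ge k}|\mathsf PB_1(k')-B_1(k')|=o(t_k).$$

**Lemma 3.** *Assume (H1), (H2) and (H5), and put $\mu_n=\ell\phi_x(h)$. Let $I$ be a cell and $k\ge1$. Let $u$ and $\chi$ be measurable functions bounded by 1, and put $D_i=\delta_i\mathbb I_{\{d(x,X_i)\le h,\,T_i\in I\}}u(T_i)$. For large $n$, uniformly in these choices, each of the inequalities*
$$\Big|\sum_{n/2<i\le n}\big(D_i\chi(O_{i-k})-E[D_i\chi(O_{i-k})]\big)\Big|\le Kn\mu_n\ell^\beta,\qquad \Big|\sum_{i=1}^n\big(\chi(O_i)-E\chi(O_0)\big)\Big|\le Kn\ell^\beta$$
*fails with probability at most $n^{-6}$.*

**Lemma 4.** *Assume (H1)–(H3) and (H5). There are functions $v_1,\dots,v_J$ on $\mathcal S$, depending on $n$ but not on $(k,\psi)$, with*
$$\|v_j\|_\infty\le K,\qquad \|v_1-s(\cdot|x)\|_\infty\le K(h^b+\ell^{\beta-1}).$$
*For large $n$, there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which*
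$$\Big\|\hat m_{k,\psi}-\sum_{j=1}^JB_j(k,\psi)v_j\Big\|_\infty\le K(t_k^\beta+\ell^\beta)\qquad(1\le k\le n/2,\ \psi\in\Psi_n).$$

We work on $\Omega_n$, with $n$ so large that $v_1(y_0)\ge\kappa/2$. Put $U_*=v_1/v_1(y_0)$. By Lemma 4, it is enough to show that $\hat U_n-U_*=O(\ell^{\beta/\nu-1})$ uniformly on $\mathcal S$. We will use the following elementary fact, valid for any scalar $B$ and any $\tau>0$:
$$W=Bv_1+O(\tau)\quad\Longrightarrow\quad W=W(y_0)U_*+O(\tau).\tag{3}$$

*The selected lag.* Lemmas 1 and 4 give
$$|\hat m_{k,\psi}(y_0)+\gamma_k(\psi)v_1(y_0)|\le K(t_k^{\beta'}+\ell^\beta).\tag{4}$$
The sequence $t_k$ decreases to zero, and $\nu<\beta'$. Hence (H4) implies, for $k$ larger than a fixed integer and $k+j_0\le n/2$,
$$\max_\psi\max_{1\le j\le j_0}|\hat m_{k+j,\psi}(y_0)|\ge ct_k^\nu-K\ell^\beta.\tag{5}$$
For each fixed such $k$, the right side eventually exceeds $\ell$. So $\hat k$ exists and tends to infinity uniformly on $\Omega_n$.

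If $\hat k+j_0\le n/4$, the maximality of $\hat k$ and (5) give $t_{\hat k}^\nu\le K\ell$. Otherwise, (H1) gives $t_{\hat k}\le Kn^{-1/2}$, while $\ell\ge n^{-1/3}$ by (H5). In both cases,
$$t_{\hat k}\le K\ell^{1/\nu},\qquad \hat m_k=\sum_{j=1}^JB_j(k)v_j+O(\ell^{\beta/\nu})\quad(\hat k\le k\le n/2),\tag{6}$$
where $B_j(k)$ now stands for $B_j(k,\hat\psi)$.

*The case $\beta\le2$.* Here $J=1$. By (3) and (6), $\hat m_{\hat k}=\hat m_{\hat k}(y_0)U_*+O(\ell^{\beta/\nu})$. Since $|\hat m_{\hat k}(y_0)|\ge\ell$, the result follows.

*The case $\beta>2$.* Here $\nu=1$. For $\hat k\le k\le n/2$, (6) gives $B_j(k)=O(\ell^j)$ and $\hat m_k=O(\ell)$. By (4), $|B_1(\hat k)|\ge c\ell$.

For large $n$ we have $N\ge N_0$, so $q=q^*/\|q^*\|_1$, completed by zeros, is a candidate in Step 3. For this candidate, Lemma 2 gives
$$W_l^q=\frac{\mathsf PB_1(\hat k+l)}{\|q^*\|_1}\,v_1+O(\ell^\beta),\qquad |W_0^q(y_0)|\ge c\ell,\qquad |W_l^q(y_0)|\le K\ell.$$
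By (3), $U^q=U_*+O(\ell^{\beta-1})$ and $W_l^q-W_l^q(y_0)U^q=O(\ell^\beta)$. Thus $\operatorname{crit}(q)\le K\ell^{\beta-1}$, and so $\operatorname{crit}(\hat q)\le K\ell^{\beta-1}$.

Write $W_l=W_l^{\hat q}$. Since $|W_0(y_0)|\le K\ell$, the bound on the criterion yields
$$|W_0(y_0)|\ge c\ell,\qquad W_l=W_l(y_0)\hat U_n+O(\ell^\beta)\quad(l\le N).\tag{7}$$
Now put $W^\sharp=\sum_lq_l^*W_l$. The filters $q^*$ and $\hat q$ commute, so Lemma 2 and (6) give
$$W^\sharp=Bv_1+O(\ell^\beta),\qquad B=\sum_j\hat q_jB_1(\hat k+j)+o(\ell).$$
On the other hand, $W_0(y_0)=\sum_j\hat q_jB_1(\hat k+j)\,v_1(y_0)+O(\ell^2)$. Hence $W^\sharp(y_0)=W_0(y_0)+o(\ell)$, and $|W^\sharp(y_0)|\ge c\ell$.

Finally, (7) and (3) give respectively
$$W^\sharp=W^\sharp(y_0)\hat U_n+O(\ell^\beta),\qquad W^\sharp=W^\sharp(y_0)U_*+O(\ell^\beta).$$
Subtracting, we obtain $\hat U_n-U_*=O(\ell^{\beta-1})$. ■

### 3.2. The almost complete convergence of the mode estimator

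**Theorem 2.** *Under (H1)–(H6), for $n\ge n_0$,*
$$P\big(|\hat\theta_n(x)-\theta(x)|>K(h^b+\ell^{\beta/\nu-1})\big)\le n^{-2},$$
*where $K$ and $n_0$ depend on the same quantities as in Theorem 1.*

*In particular, assume (H1)–(H3), (H6) and the conditions of Proposition 1(a). Let $h\to0$ with $n\phi_x(h)/\log n\to\infty$, and let $\ell$ be the smallest admissible cell length with $n\phi_x(h)\ell^{2\beta+1}\ge\log n$. Then*
$$|\hat\theta_n(x)-\theta(x)|=O(h^b)+O\left(\Big(\frac{\log n}{n\phi_x(h)}\Big)^{\frac{\beta-1}{2\beta+1}}\right)\quad a.co.\tag{8}$$

Up to the logarithm, the second term in (8) is the classical rate for the mode of a $\beta$-smooth density from $n\phi_x(h)$ complete independent observations (Tsybakov (1990)). For the Gaussian errors with algebraic memory of Proposition 1(b), the exponent $1/5$ corresponding to $\beta=2$ becomes $(a-1)/(5a)$.

**Proof of Theorem 2.** Put $U=s(\cdot|x)/s(y_0|x)$ and $L(y)=\int_{y_0}^yU$. We have $f\le A$ and $0<s(y_0|x)\le A/\kappa$. So (H6) gives
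$$L(\theta)-L(y)=\frac{\log f(\theta|x)-\log f(y|x)}{s(y_0|x)}\ge c(y-\theta)^2.$$
By (2), $\int_{\hat\theta_n}^{\theta}\hat U_n\le0$. Therefore
$$c(\hat\theta_n-\theta)^2\le\int_{\hat\theta_n}^\theta(U-\hat U_n)\le|\hat\theta_n-\theta|\,\|\hat U_n-U\|_\infty,$$
and Theorem 1 gives the first assertion. For the second, the stated choice satisfies (H5), because $\ell\phi_x(h)\le K(\log n/n)^{1/(2\beta+1)}$. Proposition 1(a) gives (H4) with $\nu=1$. ■

### 3.3. The identification of the conditional density

Theorem 1 recovers the score up to a factor, so it does not distinguish $f$ from a normalized power of $f$. The next theorem shows that the observed law also determines this power.

**Theorem 3.** *(i) Consider two models satisfying (H1) and (H2). Suppose that each has ARMA errors with infinite memory, $E\zeta_0^2<\infty$, an everywhere positive conditional density, and $\pi(X_0,Y_0)>0$ a.s. If the observed processes have the same law, then the two conditional densities coincide for almost every value of the covariate.*

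*(ii) With independent errors, there are two models satisfying (H1)–(H3) and (H6), with $\pi>0$, that have the same observed law and different conditional modes.*

**Proof of Theorem 3.** (i) Quantities of the second model carry a tilde, and $\beta'\in(1,2]$ is an exponent valid for both models. In this proof, $z=(x,y)$ and $z'=(x',y')$ are generic points. We abbreviate $f(y|x)$ and $s(y|x)$ to $f(z)$ and $s(z)$.

*Observable ratios.* For $k\ge1$, let $p_k(z,z')$ be the density of $(Y_0,Y_k)$ given $(X_0,X_k)$, and put
$$\varrho_k(z,z')=\frac{p_k(z,z')}{f(z)f(z')}.$$
One uncensored observation has density $\pi f$, and two have density $\pi(z)\pi(z')p_k(z,z')$. Hence $\varrho_k=\tilde\varrho_k$ almost everywhere. By continuity, equality holds for all $(y,y')$ and almost all $(x,x')$.

Let $\xi=\psi(O_{-l})-E\psi(O_0)$. Let $p_{k,l}$ be the conditional density of $(Y_0-R_{0,l},\,Y_k-R_{k,k+l})$, and put
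$$w_{k,l}(z,z')=E\big[\xi\,p_{k,l}(y-R_{0,l},\,y'-R_{k,k+l}\mid x,x')\big].$$
As in Lemma 1, weighting by $\xi$ replaces the two observed densities above by $\pi w_l$ and $\pi(z)\pi(z')w_{k,l}$. So $w_l/f$ and $w_{k,l}/(f(z)f(z'))$ are also the same in both models.

Under (H2)(i), $p_{k,l}$ is a mixture of translates of a product of two densities in $\mathcal G$. Under (H2)(ii), it is a mixture of translates of $g(y)g(y'-c_ky/c_0)$, with $g\in\mathcal G$. In both cases its gradient is bounded and $(\beta'-1)$-Hölder, uniformly in $l$. Taylor's formula gives
$$w_l=-\gamma_l\,\partial_yf+O(t_l^{\beta'}),\qquad w_{k,l}=-(\gamma_l\partial_y+\gamma_{l+k}\partial_{y'})p_k+O(t_l^{\beta'}).\tag{9}$$

*Passage to the limit.* Exchanging the models if necessary, we may suppose that $\tilde t_l\le t_l$ infinitely often. Both sequences are nonincreasing. Proposition 1(a) therefore gives a sequence of pairs $(l,\psi)$ with $l\to\infty$ and $|\gamma_l|\ge c\max(t_l,\tilde t_l)$. Since $|\gamma_{l+k}|\le t_l$ and $|\tilde\gamma_{l+k}|\le\tilde t_l$, a diagonal subsequence satisfies
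$$\gamma_{l+k}/\gamma_l\to\alpha_k,\qquad \tilde\gamma_{l+k}/\gamma_l\to\tilde\alpha_k\qquad\text{for every }k\ge0.$$
We have $\alpha_0=1$. Also $\alpha_k\to0$ as $k\to\infty$, by $|\gamma_{l+k}|\le t_{l+k}$ and (12) in Section 5. Put $\lambda=\tilde\alpha_0$.

The first expansion in (9), at lag $l+k$, gives $\alpha_ks=\tilde\alpha_k\tilde s$. A score cannot vanish identically, so $s=\lambda\tilde s$ and $\tilde\alpha_k=\lambda\alpha_k$. Put $\nabla_k=\partial_y+\alpha_k\partial_{y'}$. The second expansion gives
$$\nabla_k\varrho_k+\varrho_k\,[s(z)+\alpha_ks(z')]=\lambda\big\{\nabla_k\varrho_k+\varrho_k\,[\tilde s(z)+\alpha_k\tilde s(z')]\big\}.$$
Hence $(1-\lambda)\nabla_k\varrho_k=0$.

*The value of $\lambda$.* Suppose that $\lambda\ne1$. Then, for almost all $(x,x')$ and all $k,y,y^*,y'$,
$$\varrho_k(x,y;\,x',y')=\varrho_k\big(x,y^*;\,x',y'+\alpha_k(y^*-y)\big).\tag{10}$$
Let $e_k(z)=E[R_{k,k}\mid(X_0,Y_0)=z]$, so that $\|e_k(X_0,Y_0)\|_2\le t_k$. We have
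$$f(z')\varrho_k(z,z')=E[f_k(y'-R_{k,k}|x')\mid(X_0,Y_0)=z].$$
Moreover $f-f_k=O(t_k^{\beta'})$ and $f'-f_k'=O(t_k^{\beta'-1})$. Taylor's formula and Young's inequality then give, for almost every $z$ and all $y'$,
$$|\varrho_k(z,z')-1+e_k(z)s(z')|\le\frac{K}{f(z')}\Big(t_k^{\beta'}+E\big[|R_{k,k}|^{\beta'}\mid(X_0,Y_0)=z\big]\Big).\tag{11}$$
At $z=(X_0,Y_0)$, the quantity in parentheses has expectation $O(t_k^{\beta'})=o(t_k)$.

Fix $x'$ such that (10) holds for almost every $x$, and fix $y'$ with $s(y'|x')\ne0$. Let $Y^*$ be a copy of $Y_0$ that is conditionally independent of $Y_0$ given $X_0$. Insert (11) in both sides of (10), at $(x,y,y^*)=(X_0,Y_0,Y^*)$. Since $\alpha_k\to0$ and $f(\cdot|x')$ and $s(\cdot|x')$ are continuous,
$$\Delta_k=\frac{e_k(X_0,Y_0)-e_k(X_0,Y^*)}{t_k}\longrightarrow0\quad\text{in probability}.$$
The sequence $\Delta_k$ is bounded in $L^2$ and $Y_0\in L^2$, so $E[\Delta_kY_0]\to0$.

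Now $E[e_k(X_0,Y_0)Y_0]=\Gamma(k)$. Also $E[e_k(X_0,Y^*)Y_0]=0$, because $E[R_{k,k}|X_0]=0$. Thus $\Gamma(k)/t_k\to0$, which contradicts (13) in Section 5. Hence $\lambda=1$. The two scores are equal, and so are the two densities.

(ii) This is the phenomenon of Tsiatis (1975). For $j=0,1$, let the $Y_i$ be i.i.d. with the $\mathcal N(j,1)$ density $g_j$, independently of the covariates, and let $\mathcal S=[-1,2]$. Put $\pi_j=\min(g_0,g_1)/(2g_j)$. Let $F_j$ be the distribution function whose density is proportional to $(1-\pi_j)g_j$.

With probability $\pi_j(Y)$, set $C=Y$. Otherwise, set
$$C=\min(F_0^{-1},F_1^{-1})(F_j(Y))-1<Y.$$
In both models the uncensored values have density $\min(g_0,g_1)/2$. Given $\delta=0$, the variable $F_j(Y)$ is uniform, so the censored values also have the same law. The modes are 0 and 1. ■

## 4. Study of the model with Gaussian AR(1) errors

We now consider the type of model simulated by Dabana et al. (2024):
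$$Y_i=r(X_i)+\varepsilon_i,\qquad \varepsilon_i=\rho\,\varepsilon_{i-1}+c_0\eta_i,\qquad \eta_i\sim\mathcal N(0,1).$$
The parameters $0<|\rho|<1$ and $c_0>0$ are fixed; their value of $\rho$ is $1/\sqrt2$. Here $\theta(x)=r(x)$.

Fix the law of $X$, numbers $b,\pi_0\in(0,1]$, and $\mathcal S=[-2,2]$. Let $\mathcal P$ be the class of models in which $|r|\le1$, $|r(x')-r(x'')|\le d(x',x'')^b$, and $\mathcal C$ is any function with $\pi\ge\pi_0$ on $N_x\times\mathcal S$.

**Theorem 4.** *Consider the following two cases, as $h\to0$:*

- *(a) $\log(1/\phi_x(h))\asymp h^{-\tau}$ with $\tau>0$. Put $r_n=r_n'=(\log n)^{-b/\tau}$.*
- *(b) $\phi_x(h)\asymp h^\tau$ with $\tau>0$. Put $r_n=n^{-b/(2b+\tau)}$ and $r_n'=n^{\epsilon}r_n$, for any fixed $\epsilon>0$.*

*In each case, the estimator (2), suitably tuned, satisfies for large $n$*
$$\sup_{\mathcal P}P\big(|\hat\theta_n(x)-\theta(x)|>Kr_n'\big)\le n^{-2}.$$
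*Conversely, every estimator $\theta_n^*$ satisfies $\sup_{\mathcal P}P(|\theta_n^*-\theta(x)|\ge cr_n)\ge c$ for large $n$. This lower bound holds already for uncensored data with a known error law.*

**Proof of Theorem 4.** Let $\sigma^2=\Gamma(0)$. We have $s(y|x')=(r(x')-y)/\sigma^2$. So (H1)–(H3) and (H6) hold uniformly on $\mathcal P$, for every $\beta$. With $\Psi_n=\{\psi_0\}$, the proof of Proposition 1(b) gives (H4) uniformly, with $\nu=1$.

In case (a), take $\beta=2$, $\ell\asymp n^{-1/11}$ and $h=K(\log n)^{-1/\tau}$, with $K$ so large that $\phi_x(h)\ge n^{-1/2}$. Then (H5) holds, and Theorem 2 gives the upper bound.

In case (b), take
$$h=K(\log n/n)^{1/\{\tau+b(2\beta+1)/(\beta-1)\}},\qquad \ell\asymp h^{b/(\beta-1)},$$
with $K$ large. Then (H5) holds and the error is $O(h^b)$. This is $O(r_n')$ when $\beta$ is large enough.

For the lower bound, take $\mathcal C(x',y,v)=y$, so that nothing is censored. Compare $r\equiv0$ with $r(x')=(u^b-d(x,x')^b)_+$, where $0<u\le1$. Both models are in $\mathcal P$, and their modes at $x$ differ by $u^b$. The covariance matrix of the errors has eigenvalues bounded away from zero. So the Kullback–Leibler divergence is at most $Kn\phi_x(u)u^{2b}$.

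This quantity is bounded for $u=c(\log n)^{-1/\tau}$ in case (a), with $c$ small, and for $u=n^{-1/(2b+\tau)}$ in case (b). Any test between two laws with divergence at most $K$ has maximal error probability at least $e^{-K}/4$ (Tsybakov (2009), Theorem 2.2). The lower bound follows. ■

## 5. Appendix

We use two standard inequalities for martingale differences $d_i$.

- **Burkholder** (see Hall and Heyde (1980)). For $m\ge2$, $\|\sum d_i\|_m\le K_m(\sum\|d_i\|_m^2)^{1/2}$. In particular, $\|R_{i,k}\|_m\le K_mt_k$.
- **Freedman (1975).** If $|d_i|\le2$ and the conditional variances sum to at most $v$, then $P(|\sum d_i|\ge t)\le2\exp(-t^2/(2v+4t))$.

We also need some facts about ARMA errors with infinite memory. For large $k$, the $c_k$ satisfy a linear recurrence of some order $p\ge1$, whose characteristic roots lie in $0<|z|<1$. Thus $\mathbf c_k=(c_k,\dots,c_{k+p-1})^\top$ satisfies $\mathbf c_{k+1}=M\mathbf c_k$, where $M$ is invertible and has spectral radius less than 1. It follows that, for large $k$,
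$$t_k\asymp|\mathbf c_k|>0,\qquad t_{k+j}\le K\|M^j\|\,t_k.\tag{12}$$
Since $\Gamma(k)=\sum_jc_jc_{j+k}$, we have $(\Gamma(k+1),\dots,\Gamma(k+p))^\top=\Theta(M)M\mathbf c_k$. The function $\Theta$ has no zero in the open unit disc, so $\Theta(M)$ is invertible. Hence, for some $c_*>0$ and all large $k$,
$$\max_{1\le j\le p}|\Gamma(k+j)|\ge c_*t_k.\tag{13}$$

**Proof of Proposition 1.** (a) Let $\psi_l=\delta\,\mathbb I_{\{(X,T)\in A_l\}}$. Then $E[\psi_l(O_0)|X_0,Y_0]=(\pi\mathbb I_{A_l})(X_0,Y_0)$. A square integrable function $F(X_0,Y_0)$ orthogonal to all these variables satisfies $F\pi=0$ a.s., and hence $F=0$ a.s. So their span is dense, and some finite combination $\chi=\sum_l\lambda_l\psi_l$ satisfies
$$\big\|E[\chi(O_0)|X_0,Y_0]-Y_0\big\|_2\le c_*/2.$$
We have $\gamma_k(\chi)=E[\chi(O_{-k})R_{0,k}]$ and $\Gamma(k)=E[Y_{-k}R_{0,k}]$. Integrating out $V_{-k}$ and using the Cauchy–Schwarz inequality gives $|\gamma_k(\chi)-\Gamma(k)|\le c_*t_k/2$. By (13),
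$$\max_l\max_{1\le j\le p}|\gamma_{k+j}(\psi_l)|\ge\frac{c_*t_k}{2\sum_l|\lambda_l|},$$
where $l$ runs over the finitely many indices used in $\chi$. This is (H4) with $\nu=1$.

(b) Let $\sigma^2=\Gamma(0)$. The variable $\varepsilon_0-\Gamma(k)\varepsilon_{-k}/\sigma^2$ is independent of $O_{-k}$. Differentiating the Gaussian convolution that defines $f$ gives Tweedie's formula $E[\varepsilon_0|X_0,Y_0]=-\sigma^2s(Y_0|X_0)$. Therefore
$$\gamma_k(\psi_0)=-\Gamma(k)\,E[\psi_0(O_0)\,s(Y_0|X_0)].$$
For small $r_0$, (H2) and (H3) give $s\ge\kappa/2$ on $\{\psi_0=1\}$, and $P(\psi_0=1)\ge\kappa^2r_0\phi_x(r_0)$. Thus $|\gamma_k(\psi_0)|\ge c|\Gamma(k)|$.

The ARMA case now follows from (13). If $c_j\asymp(1+j)^{-a}$, then $\Gamma(k+1)\ge c_0c_{k+1}\ge ck^{-a}$ and $t_k\asymp k^{1/2-a}$. This gives (H4) with $\nu=2a/(2a-1)<2$. ■

**Proof of Lemma 1.** Write $R=R_{0,k}$. The pair $(\xi,R)$ is independent of $(X_0,Y_0-R,V_0)$. Conditioning on this pair gives the first identity.

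Put $a_j=(-1)^jE[R^j]/j!$ and $a_j'=(-1)^jE[\xi R^j]/j!$. Both are $O(t_k^j)$, with $a_0=1$ and $a_0'=0$. Since $f(y|x')=Ef_k(y-R|x')$ and $f_k\in\mathcal G$, Taylor's formula gives
$$w_k=\sum_{j=1}^Ja_j'f_k^{(j)}+O(t_k^\beta),\qquad f^{(j)}=\sum_{l=0}^{J-j}a_lf_k^{(j+l)}+O(t_k^{\beta-j})\quad(1\le j\le J).$$
Define $B_j$ recursively by
$$B_j=a_j'-\sum_{l=1}^{j-1}B_la_{j-l}.\tag{14}$$
Then $B_1=-E[\xi R]=-\gamma_k(\psi)$, and $B_j=O(t_k^j)$ by induction. Substitution gives $\sum_jB_jf^{(j)}=\sum_ja_j'f_k^{(j)}+O(t_k^\beta)$, as required. ■

**Proof of Lemma 2.** For large $k$, the recurrence gives $c_{k+j}=\sum_{l<p}u_{jl}c_{k+l}$, where the $u_{jl}$ do not depend on $k$ and decay geometrically in $j$. Thus
$$R_{0,k}=\sum_{l<p}c_{k+l}L_l,\qquad L_l=\sum_{j\ge0}u_{jl}\eta_{-k-j}.$$
By stationarity, the law of $(\xi,L_0,\dots,L_{p-1})$ does not depend on $k$. By (14), $B_j(k)$ is therefore a homogeneous polynomial of degree $j$ in $\mathbf c_k$. Its coefficients do not depend on $k$ and are bounded uniformly in $\psi$.

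Write $c_k=\sum_\omega Q_\omega(k)\omega^k$, where the $Q_\omega$ are nonzero polynomials of degree less than $p$. Let $\bar\omega=\max|\omega|<1$. A fixed finite filter applied to $(c_k)$ isolates a nonzero multiple of $\omega^k$ with $|\omega|=\bar\omega$. Hence $t_k\ge c\,\bar\omega^k$.

For $j\ge2$, $B_j(k)$ is a linear combination of sequences $k^i\omega'^k$, where $i<Jp$ and $\omega'$ is a product of $j$ of the numbers $\omega$. In particular, $|\omega'|\le\bar\omega^2$. By the Chinese remainder theorem, there is a polynomial $\sum_lq_l^*z^l$ that is

- congruent to 1 modulo $(z-\omega)^p$ for each $\omega$ with $|\omega|>\bar\omega^2$;
- divisible by $(z-\omega')^{Jp}$ whenever $\omega'$ is one of the remaining $\omega$, or a product of between 2 and $J$ of the $\omega$.

These conditions are invariant under conjugation, so the polynomial can be taken real. The corresponding filter annihilates $B_j$ for $j\ge2$. It removes from $B_1$ only the terms with $|\omega|\le\bar\omega^2$. These terms are $O(k^p\bar\omega^{2k})$, which proves the second assertion. ■

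**Proof of Lemma 3.** Let $\mathcal A_i$ be generated by $(X_j,\zeta_j,\eta_j,V_j)_{j\le i}$. Put $\sigma_n=(\log n/(n\mu_n))^{1/2}$. By (H5), $\sigma_n\le\ell^\beta$ and $n\sigma_n^2\ge n^\epsilon$.

We have $E[D_i|\mathcal A_{i-1}]=\mu_n\Lambda(R_{i,1})$, where
$$\Lambda(r)=\mu_n^{-1}E\Big[\mathbb I_{\{d(x,X_0)\le h\}}\int_Iu(y)\,\pi(X_0,y)\,f_1(y-r|X_0)\,dy\Big].$$
The function $\Lambda$ is bounded by $A$ and is $A$-Lipschitz. Also $E[D_i^2|\mathcal A_{i-1}]\le A\mu_n$.

The variables $(D_i-\mu_n\Lambda(R_{i,1}))\chi(O_{i-k})$ are martingale differences. By Freedman's inequality, their sum is at most $Kn\mu_n\sigma_n$ in absolute value, outside an event of probability $n^{-7}$.

It remains to treat $Z_i=\Lambda(R_{i,1})\chi(O_{i-k})$. We use the projections $\Pi_j=E[\cdot|\mathcal A_j]-E[\cdot|\mathcal A_{j-1}]$, in the manner of Wu (2005). We have $\Pi_iZ_i=0$ and $|\Pi_{i-k}Z_i|\le2A$. For $1\le j<k$, replacing $\eta_{i-j}$ by an independent copy gives $\|\Pi_{i-j}Z_i\|_m\le K_m|c_j|$.

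For $j>k$, put $\bar\chi(x',y)=E[\chi(O_0)|X_0=x',Y_0=y]$ and $\Lambda_k(r)=E\Lambda(r+\sum_{1\le l<k}c_l\eta_l)$. Then $E[Z_i|\mathcal A_{i-k-1}]=\Phi(R_{i,k+1},R_{i-k,1})$, where
$$\Phi(r,r')=E\big[\Lambda_k(r+c_k\eta_0)\,\bar\chi(X_0,\ \zeta_0+c_0\eta_0+r')\big].$$
This function is $A$-Lipschitz in $r$. It is also Lipschitz in $r'$:

- Under (H2)(i), translate $\zeta_0$ and use $\int|g'|\le A$. The constant is $A^2$.
- Under (H2)(ii), translate $c_0\eta_0$. The constant is $A^2+A|c_k/c_0|$.

Hence $\|\Pi_{i-j}Z_i\|_m\le K_m(|c_j|+|c_{j-k}|)$ for $j>k$.

It follows that $\sum_j\|\Pi_{i-j}Z_i\|_m\le K_m$, uniformly in $k$. By the zero–one law, $Z_i-EZ_i=\sum_j\Pi_{i-j}Z_i$. Burkholder's inequality, applied for each $j$, gives $\|\sum_i(Z_i-EZ_i)\|_m\le K_m\sqrt n$. Therefore
$$P\Big(\Big|\sum_i(Z_i-EZ_i)\Big|>n\sigma_n\Big)\le K_mn^{-m\epsilon/2}.$$
Taking $m$ large proves the first inequality. The same argument with $\Lambda\equiv1$ proves the second. ■

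**Proof of Lemma 4.** Let $I$ be a cell with left end $y_I$, and put $\mathbf u(y)=(((y-y_I)/\ell)^l)_{0\le l<J}$. Define
$$\langle F\rangle=\mu_n^{-1}E\Big[\mathbb I_{\{d(x,X_0)\le h\}}\int_IF(X_0,y)\,\pi(X_0,y)\,f(y|X_0)\,dy\Big].$$
For large $n$, $\kappa^2\le\pi f\le A$ on the domain of integration. So the eigenvalues of $H=\langle\mathbf u\mathbf u^\top\rangle$ lie between two positive constants. The linear operator
$$(\mathsf SF)(y)=\mathbf u(y)^\top H^{-1}\langle\mathbf uF\rangle,\qquad y\in I,$$
is therefore uniformly bounded in the supremum norm. It reproduces polynomials in $y$ of degree less than $J$.

Put $v_j=\mathsf S(f^{(j)}/f)$ on each cell. These functions are uniformly bounded. By (H2) and (H3), when $d(x,x')\le h$ and $y\in I$, the score $s(y|x')$ differs by $O(h^b+\ell^{\beta-1})$ from the Taylor polynomial of $s(\cdot|x)$ of degree $J-1$ at $y_I$. This gives the bound on $v_1-s(\cdot|x)$.

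Apply Lemma 3 with $\chi\equiv1$ to the entries of the empirical Gram matrices. Apply it with $\chi=\psi-E\psi(O_0)$ to the right sides of the normal equations and to the sample means. There are $O(n^2/\ell)=o(n^3)$ such sums, so all the bounds hold on an event $\Omega_n$ of probability at least $1-n^{-2}$.

On $\Omega_n$, the normalized Gram matrix is $H+O(\ell^\beta)$. By Lemma 1, the normalized right side for the responses $\psi(O_{i-k})-E\psi(O_0)$ is $\langle\mathbf u\,w_k/f\rangle+O(\ell^\beta)$, and $|w_k|\le f$. Replacing $E\psi(O_0)$ by the sample mean changes the fit by a constant of order $\ell^\beta$. Hence
$$\hat m_{k,\psi}=\mathsf S(w_k/f)+O(\ell^\beta).$$
The expansion of $w_k$ in Lemma 1 completes the proof. ■

## Conclusion

In model (1), autocorrelation of the errors can replace the assumption of independent censoring. For ARMA errors with infinite memory, and under the smoothness and positivity conditions of Section 2, the conditional mode is estimated at the usual complete-data rate, up to a logarithm. A positive conditional density is identified as a whole. With independent errors, even the mode is not identified.

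Several questions remain open. We have assumed i.i.d. covariates and a censoring mechanism without memory. We give no rate for the fully normalized density, and our bandwidths depend on the smoothness. Minimax optimality is proved only in the model of Section 4, and we have not studied the estimator numerically.

## References

Benkhaled, A., Madani, F. and Khardani, S. (2020). Strong consistency of local linear estimation of a conditional density function under random censorship. *Arabian Journal of Mathematics* 9, 513–529.

Chesher, A. (1991). The effect of measurement error. *Biometrika* 78, 451–462.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

Dabana, H., Agbokou, K. and Gneyou, K. E. (2024). Kernel estimation of the conditional probability density function and mode in presence of functional covariate and censorship. *Afrika Statistika* 19(1), 3771–3796.

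D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106, 1602–1614.

Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis.* Springer.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Khardani, S., Lemdani, M. and Ould Saïd, E. (2010). Some asymptotic properties for a smooth kernel estimator of the conditional mode under random censorship. *Journal of the Korean Statistical Society* 39, 455–469.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society B* 85, 913–935.

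Sasaki, Y. (2015). Heterogeneity and selection in dynamic panel data. *Journal of Econometrics* 188, 236–249.

Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90, 747–764.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences USA* 72, 20–22.

Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission* 26, 31–37.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation* 23, 1661–1674.

Wu, S., Wei, Y. and Wang, K. (2026). Latent-driven imputation and forecasting for partially observed time series (LIFTS). arXiv:2610.03916.

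Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences USA* 102, 14150–14154.

Ying, A. (2022). Proximal survival analysis to handle dependent right censoring. arXiv:2208.07014.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.
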